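\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Block size thresholds for linearized block coordinate descent\\ on nonseparable nonsmooth composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
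We study linearized block coordinate descent (LiBCoD) on composite problems whose nonsmooth part is not separable. Each iteration draws a fresh uniformly random block of $s$ out of $n$ coordinates. We assume that the partial derivatives of the nonseparable term are bounded by $b$, and write the target accuracy as $\epsilon=\theta b\sqrt n$. The required block size is governed by the \emph{separable entropy} $\cE$, the logarithm of the number of separable functions whose maximum approximates the term locally. If $s\gtrsim\theta^{-2}(1+\cE)$, the monotone and nonmonotone methods reach an $\epsilon$-stationary point, in the prox-linear sense, in $\cO(n/(s\epsilon^2))$ expected iterations, as in the separable case. For a convex regularizer, this bound survives small convex perturbations, and we prove a converse for every such regularizer. If $s\lesssim\theta^2\cE/\log(n/\theta)$, with the entropy taken at scales that differ by constant factors, then a perturbation of the same size holds the method at a nonstationary point of a strongly convex problem for $\exp(\Omega(\theta^4s))$ expected iterations. The converse is proved by a container argument.
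\end{abstract}

\section{Introduction and motivation}

Block coordinate methods solve a large optimization problem through a sequence of small ones. Their standard theory requires the nonsmooth part of the objective to be separable. Minimax problems, robust regression and exact penalties do not meet this requirement. They have the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \varphi(x):=f(x)+h(F(x))+g(x),\qquad g(x):=\sum_{j=1}^n g_j(x^j),
\end{equation}
where $f$ and $F:\R^n\to\R^m$ are differentiable, the $g_j$ are proper, lower semicontinuous (lsc) and convex, and $h:\R^m\to\R$ is convex and possibly nonsmooth. A finite nonseparable convex regularizer is covered by appending $x$ to $F(x)$.

Nabou, El Bourkhissi, Stich and Valkonen \cite{source} introduced LiBCoD, which minimizes a regularized Gauss--Newton model of \eqref{eq:problem} over one random block. They take $h$ smooth, and close by asking what happens when the nonsmooth part is not separable. Two-dimensional examples show that the method can then stall. They do not tell us whether, say, blocks of polylogarithmic size suffice when $n$ is large. We therefore ask: \emph{for which nonseparable terms, and from which block size on, does LiBCoD keep the complexity of the separable case?}

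\paragraph{Related Work}
Tseng \cite{tseng} proved convergence of block minimization when blockwise stationarity implies stationarity. Complexity bounds for random blocks and a separable nonsmooth part are given in \cite{nesterov,rt,pn}. With the full block, LiBCoD is the prox-linear method, which needs $\cO(\epsilon^{-2})$ iterations \cite{dp,marumo}.

Two approaches to nonseparable terms are known. The first changes the method by adding dual variables, smoothing or full-dimensional proximal steps \cite{fb,ab,sega}. Such methods can reach any accuracy with small blocks, and our lower bounds do not concern them. The recent work \cite{gh} also relies on a full-dimensional method, to which it adds a step in a random direction. The second approach keeps the block subproblem and restricts the term. It covers twice differentiable terms \cite{nc,cn}, smooth least squares \cite{cfs}, and $m$ linear constraints with blocks of $m+1$ coordinates \cite{np}. To our knowledge, no earlier result identifies the nonsmooth terms for which this approach works at the separable rate.

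We use several ideas from elsewhere. Resampled blocks are known to beat a fixed partition on some quadratics \cite{tu}. Random subspace problems are analyzed through their duals in \cite{lp}, and sampling the coordinates of a good step is Maurey's empirical method \cite{pisier}. Our converse adapts the container method from combinatorics \cite{kw,bms,st}. Its closest model is the algorithm of Campos and Samotij \cite{cs}, which selects vertices by their influence on a random subset. We also average over the sample size, as in the conditioning argument of \cite{rtan}. In property testing, a structure theorem in a similar spirit appears in \cite{by}, and containers are used in \cite{bs}.

\paragraph{Contributions}
Suppose that the partial derivatives of the linearized nonseparable term are bounded by $b$, and let $\epsilon=\theta b\sqrt n$. We introduce the separable entropy $\cE$ and prove the following.
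\begin{itemize}
\item[(i)] Random blocks of size $s\gtrsim\theta^{-2}(1+\cE)$ give the complexity $\cO(n/(s\epsilon^2))$ for problem \eqref{eq:problem} (Theorem \ref{thm:upper}). For a maximum of $m$ smooth functions, $s=\cO(\theta^{-2}\log 2m)$ suffices, whatever $n$ is.
\item[(ii)] Our main result shows, for each convex regularizer, that the entropy determines the required block size up to a factor $\theta^{-4}\log(n/\theta)$ and a constant change of scales (Theorem \ref{thm:main}). Above the threshold, the method has the separable rate on all small convex perturbations of the regularizer. Below it, one such perturbation stops the method for $\exp(\Omega(\theta^4s))$ expected iterations. As a consequence, if no perturbation of any summand stops the method, then moderately larger blocks handle the sum (Corollary \ref{cor:sum}).
\item[(iii)] For finite maxima and for Lipschitz $h$, our block sizes are optimal in the worst case among all monotone methods that change one block at a time, up to $\log(1/\theta)$ and up to a constant, respectively (Section \ref{sec:examples}).
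\end{itemize}

\paragraph{Structure of the paper}
Section \ref{sec:prelim} defines the entropy. Section \ref{sec:method} presents the method and its complexity, and Section \ref{sec:converse} proves the converse. Section \ref{sec:examples} treats concrete problem classes.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\psi^*$ for the conjugate of $\psi$, and $\sigma_Y$ for the support function of a set $Y$. For $S\subset[n]:=\{1,\dots,n\}$, the space $\R^S$ consists of the vectors supported on $S$, and $u_S$ is the projection of $u$ onto it. In probabilities and expectations, $S$ is uniform among the subsets of size $s$, and $p:=s/n$. A \emph{box} is a product of compact intervals. We fix $b,\beta>0$.

A \emph{coupling} is a convex function $\psi:\R^n\to\R$ with
\[
\psi(0)=0,\qquad |\psi(u)-\psi(v)|\le b\|u-v\|_1\quad\text{for all }u,v.
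\]
Then $\psi^*\ge0$ and $\dom\psi^*\subset[-b,b]^n$. For $\eta\ge0$, the $\eta$-subdifferential at the origin, $\partial_\eta\psi:=\{y:\psi^*(y)\le\eta\}$, is nonempty and compact. A \emph{separable term} is a function $q(u)=\sum_jq_j(u_j)$ with each $q_j$ proper, lsc and convex, and $q_j(0)=0$. The decrease available on a block is
\begin{equation}\label{eq:D}
D_S(\psi,q):=-\min_{u\in\R^S}\Big\{\psi(u)+q(u)+\frac\beta2\|u\|^2\Big\},\qquad D:=D_{[n]}.
\end{equation}
It is nonnegative and nondecreasing in $S$. By strong convexity, the minimizer $u$ satisfies
\begin{equation}\label{eq:length}
\tfrac\beta2\|u\|^2\le D_S(\psi,q).
\end{equation}
Since $\psi$ is finite, Fenchel duality gives
\begin{equation}\label{eq:dual}
D_S(\psi,q)=\min_y\Big\{\psi^*(y)+\sum_{j\in S}\gamma_j(y_j)\Big\},\qquad
\gamma_j(a):=\max_t\Big\{-at-q_j(t)-\frac\beta2t^2\Big\}\ge0.
\end{equation}
For a linear term $q=-\ip z\cdot$ we write $D_S(\psi,z)$. In this case $\gamma_j(a)=(a-z_j)^2/(2\beta)$. Measuring $u$ in units of $b/\beta$ and function values in units of $b^2/\beta$ reduces all these quantities to the case $b=\beta=1$.

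\begin{definition}\label{def:N}
For a coupling $\psi$ and $\eta,\tau>0$, let $\cN_\psi(\eta,\tau)$ be the least $K$ for which there are separable couplings $\psi_1,\dots,\psi_K$ whose maximum $\Psi$ satisfies
\begin{equation}\label{eq:cover}
\partial_\eta\psi\subset\partial_\eta\Psi\qquad\text{and}\qquad\Psi\le\psi+\tfrac\beta2\|\cdot\|^2+\tau .
\end{equation}
If there is no such $K$, we set $\cN_\psi(\eta,\tau)=\infty$.
\end{definition}

The first condition says that $\Psi$ has all the kinks that $\psi$ has near the origin. The second says that $\Psi$ is nearly a minorant. A separable coupling has $\cN_\psi=1$. The support function of a box in $[-b,b]^n$ is a separable coupling. Hence, if $K$ such boxes $B$ cover $\partial_\eta\psi$ and each satisfies
\begin{equation}\label{eq:box}
\sigma_B\le\psi+\tfrac\beta2\|\cdot\|^2+\tau,
\end{equation}
then $\cN_\psi(\eta,\tau)\le K$. By \eqref{eq:D}, condition \eqref{eq:box} holds exactly when $D(\psi,z)\le\tau$ at every vertex $z$ of $B$.

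\section{Linearized block coordinate descent method with resampled blocks}\label{sec:method}

For $x\in\dom g$, the two parts of the Gauss--Newton model are
\[
\psi_x(u):=h(F(x)+\nabla F(x)u)-h(F(x)),\qquad q_x(u):=\ip{\nabla f(x)}u+g(x+u)-g(x).
\]

\begin{assumption}\label{ass}
For all $x\in\dom g$:
\begin{enumerate}
\item $\psi_x$ is a coupling, i.e., its subgradients lie in $[-b,b]^n$;
\item $\varphi(x+u)\le\varphi(x)+\psi_x(u)+q_x(u)+\frac\beta2\|u\|^2$ whenever $u$ has at most $s$ nonzero entries;
\item $\varphi(x)\ge\varphi^*$ for a constant $\varphi^*$.
\end{enumerate}
\end{assumption}

For example, let $h$ be $G$-Lipschitz and let the columns of $\nabla F$ have norm at most $M$. Then we may take $b=GM$ and $\beta=L^f+GL^F$, where $L^f$ and $L^F$ are Lipschitz constants of $\nabla f$ and $\nabla F$ on blocks of size $s$.

We define the \emph{separable entropy} and the stationarity measure by
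\[
\cE(\eta,\tau):=\sup_{x\in\dom g}\log\cN_{\psi_x}(\eta,\tau),\qquad \chi(x):=\sqrt{2\beta D(\psi_x,q_x)}.
\]
By \eqref{eq:length}, $\chi(x)$ bounds the norm of the prox-linear gradient mapping of \cite{dp} with parameter $\beta$. It equals $\|\nabla f(x)\|$ if $h=0$ and $g=0$. We call $x$ \emph{$\epsilon$-stationary} if $\chi(x)\le\epsilon$.

\begin{algo}[LiBCoD with resampled blocks]\label{alg}
Choose $x_0\in\dom g$ and $w\in(0,1]$, and set $\cR_0=\varphi(x_0)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Draw a uniformly random $S_k\subset[n]$ of size $s$, independently of the past.
\item Find $\beta_k\in(0,\beta]$ such that the minimizer $u_k$ and the minimum value $-\delta_k$ of $\psi_{x_k}+q_{x_k}+\frac{\beta_k}2\|\cdot\|^2$ over $\R^{S_k}$ satisfy $\varphi(x_k+u_k)\le\cR_k-\delta_k$.
\item Set $x_{k+1}=x_k+u_k$ and $\cR_{k+1}=(1-w)\cR_k+w\varphi(x_{k+1})$.
\end{enumerate}
\end{algo}

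The choice $w=1$ gives the monotone variant, and $w<1$ the nonmonotone one. Unlike in \cite{source}, the blocks do not come from a fixed partition, and the acceptance test uses the model decrease. By induction $\cR_k\ge\varphi(x_k)$, so $\beta_k=\beta$ always passes the test.

\subsection{Sufficient decrease}

\begin{lemma}\label{lem:direct}
Let $\psi$ be a coupling, $0<\eta\le p\tau$, and $p\tau\ge\frac{b^2}\beta\log(4\cN_\psi(\eta,\tau))$. Then every separable term $q$ with $D(\psi,q)\ge60\tau$ satisfies $\E D_S(\psi,q)\ge\eta/4$.
\end{lemma}

\begin{proof}
We may assume $b=\beta=1$. Put $e_j:=-\min_t\{q_j(t)+|t|+t^2/2\}\ge0$. Since $\psi\le\|\cdot\|_1$, we have $D_S(\psi,q)\ge\sum_{j\in S}e_j$. If $\sum_je_j\ge\tau$, this gives $\E D_S(\psi,q)\ge p\tau\ge\eta$. So suppose that $\sum_je_j<\tau$.

Let $d$ be the minimizer in \eqref{eq:D} for $S=[n]$, and put $t:=d/10$. Setting $d_j$ to zero cannot improve $d$, so $q_j(d_j)\le|d_j|$. By convexity, $q_j(t_j)\le|t_j|$. The numbers $c_j:=\max\{q_j(t_j),-|t_j|\}$ therefore satisfy
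\[
|c_j|\le|t_j|,\qquad q_j(t_j)\le c_j\le q_j(t_j)+e_j+t_j^2/2 .
\]
Let $\Psi=\max_{k\le K}\psi_k$ satisfy \eqref{eq:cover} with $K=\cN_\psi(\eta,\tau)$. Write $\psi_k(u)=\sum_j\psi_{kj}(u_j)$ with $\psi_{kj}(0)=0$, and put $a_{kj}:=\psi_{kj}(t_j)+c_j$. Then $|a_{kj}|\le2|t_j|$, and \eqref{eq:cover} gives
\begin{equation}\label{eq:suma}
\sum_ja_{kj}\le\psi(t)+q(t)+\|t\|^2+2\tau .
\end{equation}

For all real $a$ we have $e^{a-a^2/2}\le1+a+a^2/2$. For $a\ge0$ this follows from $\log(1+a)\ge a-a^2/2$, and for $a\le0$ from $e^a\le1+a+a^2/2$. Taking $a=a_{kj}/2$ yields $e^{(a_{kj}-t_j^2)/2}\le1+(a_{kj}+t_j^2)/2$. Maclaurin's inequality states that $\E\prod_{j\in S}r_j\le(\frac1n\sum_jr_j)^s$ for $r_j\ge0$. Hence
\[
\E\exp\Big(\frac12\sum_{j\in S}(a_{kj}-t_j^2)\Big)\le\exp\Big(\frac p2\sum_j(a_{kj}+t_j^2)\Big).
\]
By Markov's inequality and a union bound, with probability at least $3/4$,
\[
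\sum_{j\in S}(a_{kj}-t_j^2)\le p\sum_j(a_{kj}+t_j^2)+2\log(4K)\qquad\text{for all }k.
\]
Also, $\|t_S\|^2\le2p\|t\|^2$ with probability at least $1/2$. Both events hold with probability at least $1/4$. In that case, \eqref{eq:suma} and $\log(4K)\le p\tau$ give
\[
\Psi(t_S)+q(t_S)+\tfrac12\|t_S\|^2\le\max_k\sum_{j\in S}\big(a_{kj}+\tfrac12t_j^2\big)\le p\big(\psi(t)+q(t)+5\|t\|^2+4\tau\big).
\]
By convexity, $\psi(t)+q(t)+5\|t\|^2\le-D(\psi,q)/10\le-6\tau$. Thus $D_S(\Psi,q)\ge2p\tau\ge2\eta$.

This forces $D_S(\psi,q)\ge\eta$. Otherwise, the minimizer $y$ in \eqref{eq:dual} would satisfy $\sum_{j\in S}\gamma_j(y_j)<\eta$ and $y\in\partial_\eta\psi\subset\partial_\eta\Psi$. Then \eqref{eq:dual}, applied to $\Psi$, would give $D_S(\Psi,q)<2\eta$.
\end{proof}

\subsection{Complexity of LiBCoD}

Let $\Delta:=\varphi(x_0)-\varphi^*$, and let $T_\epsilon$ be the total number of indices $k$ with $\chi(x_k)>\epsilon$. The first $\epsilon$-stationary iterate has index at most $T_\epsilon$.

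\begin{lemma}\label{lem:count}
Let parts 2 and 3 of Assumption \ref{ass} hold. If $\E D_S(\psi_x,q_x)\ge c>0$ whenever $\chi(x)>\epsilon$, then $\E T_\epsilon\le\Delta/(wc)$.
\end{lemma}

\begin{proof}
We have $\varphi^*\le\cR_{k+1}\le\cR_k-w\delta_k$, so $w\sum_k\delta_k\le\Delta$. Since $\beta_k\le\beta$, we have $\delta_k\ge D_{S_k}(\psi_{x_k},q_{x_k})$. As $S_k$ is independent of $x_k$, it follows that $\E\delta_k\ge c\Pr(\chi(x_k)>\epsilon)$. Now sum over $k$.
\end{proof}

For a target accuracy $0<\epsilon\le b\sqrt n$, we set
\begin{equation}\label{eq:params}
\theta:=\frac\epsilon{b\sqrt n},\qquad\tau:=\frac{\epsilon^2}{300\beta}.
\end{equation}
We make no attempt to optimize constants.

\begin{theorem}[Iteration complexity]\label{thm:upper}
Let Assumption \ref{ass} hold, and suppose that
\begin{equation}\label{eq:suff}
s\ge300\,\theta^{-2}\big(\cE(p\tau,\tau)+\log4\big).
\end{equation}
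Then Algorithm \ref{alg} satisfies $\displaystyle\E T_\epsilon\le1200\,\frac ns\,\frac{\beta\Delta}{w\epsilon^2}$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:suff} gives the hypothesis of Lemma \ref{lem:direct} with $\eta=p\tau$ at every $x$. If $\chi(x)>\epsilon$, then $D(\psi_x,q_x)>150\tau$. So Lemma \ref{lem:count} applies with $c=p\tau/4$.
\end{proof}

Each iteration evaluates $s$ columns of the Jacobian. The expected total is thus of the same order as the standard bound for the full prox-linear method.

\begin{remark}\label{rem:fixed}
Resampling is essential. For a fixed partition and smooth $h$, the iteration bound stated in \cite[Sect.~3.2]{source} does not depend on the Lipschitz constant $L_h$ of $\nabla h$ when $F$ is linear. That bound does not hold as stated. Take $\varphi(x)=\frac12\|x\|^2+\frac{L_h}2(x^1-x^2)^2$ with two scalar blocks, $x_0=(1,1)$, and regularization parameter $1$. Each step is accepted and sets one coordinate to $L_h/(1+L_h)$ times the other. Hence $\|\nabla\varphi(x_k)\|\ge(x_k^1+x_k^2)/\sqrt2>1/2$ for all $k\le L_h$. The proof in \cite{source} averages over the sampled block while treating $x_{k+1}$ as fixed. We use no result from that paper.
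\end{remark}

\section{Necessity of the entropy condition}\label{sec:converse}

\subsection{A container lemma}

The next lemma holds for every coupling. It covers an approximate subdifferential by few boxes, on whose vertices a random block makes little progress.

\begin{lemma}\label{lem:container}
Let $\psi$ be a coupling, $s\le n/2$, $0<\omega\le1$ and $\eta:=\omega sb^2/\beta$. Then $\partial_{\eta/4}\psi$ is covered by $K$ boxes in $[-b,b]^n$, where
\[
\log K\le\frac{120s}\omega\log\frac{8n}\omega,
\]
and every vertex $z$ of each box satisfies $\E D_S(\psi,z)<\eta$.
\end{lemma}

\begin{proof}
We may assume $b=\beta=1$. Let $V:=[n]\times\{-,+\}$, and let $j(v)$ be the first component of $v\in V$. A vector $a\in[-1,1]^V$ lists the endpoints of the box $\prod_j[a_{j,-},a_{j,+}]$. For $W\subset V$, define
\[
H(W,a):=\min_{y'}\Big\{\psi^*(y')+\frac12\sum_{v\in W}\big(y'_{j(v)}-a_v\big)^2\Big\}\ge0.
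\]
This function is nondecreasing in $W$. It is $2$-Lipschitz in $a_v$ for $v\in W$, and does not depend on $a_v$ for $v\notin W$. Let $R_t$ be the set of the first $t$ elements in a uniformly random ordering of $V$. For $T\subset V$, put
\[
\Phi(T,a):=\frac1{2s}\sum_{t=0}^{2s-1}\E H(T\cup R_t,a),\qquad \mu_v:=\Phi(T\cup\{v\},a)-\Phi(T,a).
\]
Set $\delta:=\omega/32$ and $\kappa:=\frac14\sqrt{\eta/n}$.

\emph{Construction.} Given $y\in\partial_{\eta/4}\psi$, start with $T=\emptyset$ and $a_{j,\pm}=\pm1$. While some $v$ has $\mu_v>\delta$, take the first such $v$ in a fixed order. Necessarily $v\notin T$.
\begin{itemize}
\item If $|y_{j(v)}-a_v|\le\kappa$, add $v$ to $T$.
\item Otherwise, move $a_v$ inward by $\kappa$, that is, decrease $a_{j,+}$ or increase $a_{j,-}$.
\end{itemize}
Throughout, $a_{j,-}\le y_j\le a_{j,+}$. Hence the endpoints move by at most $2n$ in total, and the procedure stops with a box that contains $y$. From now on, $T$ and $a$ denote the final values.

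\emph{The vertices.} Given $R_t$ with $t<2s$, the next element is uniform among $2n-t\ge n$ candidates. Therefore
\[
\E H(T\cup R_{t+1},a)-\E H(T\cup R_t,a)\le\frac1n\sum_{v\in V}\E\big[H(T\cup R_t\cup\{v\},a)-H(T\cup R_t,a)\big].
\]
Summing over $t<2s$ and using $\mu_v\le\delta$ for all $v$, we obtain
\[
\E H(T\cup R_{2s},a)-H(T,a)\le\frac{2s}n\sum_v\mu_v\le4s\delta=\frac\eta8.
\]
The choice $y'=y$ shows that $H(T,a)\le\eta/4+n\kappa^2=5\eta/16$. Thus
\begin{equation}\label{eq:final}
\Phi(T,a)\le\E H(T\cup R_{2s},a)\le7\eta/16 .
\end{equation}
A vertex $z$ corresponds to a set $Z\subset V$ with one element for each coordinate. Let $S':=j(R_{2s}\cap Z)$. By \eqref{eq:dual},
\[
H(T\cup R_{2s},a)\ge H(R_{2s}\cap Z,a)=D_{S'}(\psi,z).
\]
The distribution of $|S'|$ is symmetric about $s$, so $\Pr(|S'|\ge s)\ge1/2$. Given its size, $S'$ is uniform. By monotonicity in the block, $\E D_{S'}(\psi,z)\ge\frac12\E D_S(\psi,z)$. Now \eqref{eq:final} gives $\E D_S(\psi,z)\le7\eta/8$.

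\emph{The size of $T$.} Each addition to $T$ raises $\Phi$ by more than $\delta$. An endpoint is moved only while it is outside $T$, and $\Pr(v\in R_t)=t/(2n)$. So a move lowers $\Phi$ by at most
\[
2\kappa\cdot\frac1{2s}\sum_{t<2s}\frac t{2n}\le p\kappa ,
\]
and all moves together lower it by at most $2s$. Initially $\Phi\ge0$. By \eqref{eq:final}, $\delta|T|\le2s+7\eta/16\le5s/2$. Hence $|T|\le80s/\omega$.

\emph{The number of boxes.} The record $\{(v,a_v):v\in T\}$ determines the whole run without knowledge of $y$. Indeed, a selected element $v$ is added to $T$ exactly when its current pair $(v,a_v)$ is in the record, because an endpoint never returns to an earlier value. The number of possible pairs is at most
\[
2n(1+2/\kappa)\le18n^{3/2}\omega^{-1/2}\le(8n/\omega)^{3/2}-1.
\]
So there are at most $(8n/\omega)^{120s/\omega}$ records.
\end{proof}

\subsection{The block size threshold}

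In the rest of this section, $F(x)=x$ and $h:\R^n\to\R$ is a convex function with subgradients in $[-b,b]^n$. The entropy $\cE$ is that of $h$, with the supremum taken over all $x\in\R^n$.

A differentiable $h$ has no spurious blockwise minima, even if it is extremely close to a function that has them. It is therefore natural to ask for convergence that survives small perturbations.

\begin{definition}
A convex function $\tilde h=h+e$ is a \emph{$\zeta$-perturbation} of $h$ if
\[
|e(x)-e(x')|\le\zeta+\sqrt{2\beta\zeta}\,\|x-x'\|\qquad\text{for all }x,x'.
\]
\end{definition}

Let $D_S$ and $\tilde D_S$ be the decreases \eqref{eq:D} for $h$ and $\tilde h$, at the same point and with the same separable term. Inserting the minimizer for $h$ into the model for $\tilde h$ and using \eqref{eq:length} gives $\tilde D_S\ge D_S-\zeta-2\sqrt{\zeta D_S}$. The roles of $h$ and $\tilde h$ can be exchanged. Hence, for every $S\subset[n]$,
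\begin{equation}\label{eq:stable}
\tilde D_S\ge\tfrac12D_S-3\zeta,\qquad D_S\ge\tfrac12\tilde D_S-3\zeta .
\end{equation}
In addition to \eqref{eq:params}, we set
\[
\zeta:=\frac{p\tau}{48},\qquad\omega:=\frac{\theta^2}{28800},\qquad \ell:=\frac{120s}\omega\log\frac{8n}\omega .
\]
Thus $\zeta$ is a small constant fraction of the decrease expected from one iteration.

\begin{theorem}[Block size threshold]\label{thm:main}
Let $h:\R^n\to\R$ be convex with subgradients in $[-b,b]^n$. Let $0<\epsilon\le b\sqrt n$ and $s\le n/2$. Consider Algorithm \ref{alg} on functions $\varphi=f+\tilde h+g$ that are bounded below, where $\nabla f$ is $\beta$-Lipschitz, $g$ is as in \eqref{eq:problem}, and $\tilde h$ is a $\zeta$-perturbation of $h$.
\begin{enumerate}
\item[(a)] If $\cE(p\tau,\tau)+\log4\le\theta^2s/300$, then for every such function and every starting point,
\[
\E T_\epsilon\le4800\,\frac ns\,\frac{\beta\Delta}{w\epsilon^2}.
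\]
\item[(b)] If $\cE(p\tau/384,\,600\tau)>\ell$, then there are such a function and a starting point, with $f$ quadratic, $\nabla^2f=\beta I$, $g=0$ and $\beta\Delta/\epsilon^2\le2\theta^{-2}$, for which $\chi(x_0)>\epsilon$ and the expected time to leave $x_0$ is at least
\[
\exp(\omega^2s/2).
\]
This holds for every $w$ and every choice of the parameters $\beta_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\chi(x)>\epsilon$, then $\tilde D>150\tau$, and so $D\ge60\tau$ by \eqref{eq:stable}. Lemma \ref{lem:direct} gives $\E D_S\ge p\tau/4$. By \eqref{eq:stable} again, $\E\tilde D_S\ge p\tau/8-3\zeta=p\tau/16$. Now apply Lemma \ref{lem:count}.

(b) Put $\eta:=\zeta/2=\omega sb^2/\beta$. Choose $x_0$ such that $\psi:=h(x_0+\cdot)-h(x_0)$ satisfies $\log\cN_\psi(\eta/4,600\tau)>\ell$. The boxes of Lemma \ref{lem:container} cannot all satisfy \eqref{eq:box} with $600\tau$ in place of $\tau$. Hence some vertex $z$ has
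\[
D(\psi,z)>600\tau,\qquad\E D_S(\psi,z)<\eta .
\]
With $Y:=\partial_\zeta\psi$, define
\[
f(x_0+u):=\tfrac\beta2\|u\|^2-\ip zu,\qquad
\tilde h(x_0+u):=h(x_0)+\max\{\psi(u),\sigma_Y(u)\}+\sqrt{2\beta\zeta}\,\|u\|.
\]
Since $\sigma_Y\le\psi+\zeta$, the function $\tilde h$ is a $\zeta$-perturbation of $h$. By \eqref{eq:stable}, $\tilde D>150\tau$ at $x_0$, so $\chi(x_0)>\epsilon$. Taking $\varphi^*=\min\varphi$ and using \eqref{eq:dual} with $y\in\partial_0\psi$, we get $\Delta=\tilde D\le D(\psi,z)\le2nb^2/\beta$.

Suppose that $D_S(\psi,z)\le\zeta$. By \eqref{eq:dual}, there is $y\in Y$ with $\|(y-z)_S\|\le\sqrt{2\beta\zeta}$. For every $u\in\R^S$, it follows that
\[
\tilde h(x_0+u)-\tilde h(x_0)-\ip zu\ge\ip{y-z}u+\sqrt{2\beta\zeta}\,\|u\|\ge0 .
\]
So the step from $x_0$ on this block is zero for every $\beta_k>0$.

By \eqref{eq:dual}, exchanging one element of $S$ changes $D_S(\psi,z)$ by at most $2b^2/\beta$. Reveal the elements of $S$ one at a time. The completions that follow two different values of the next element can be coupled so that the final sets differ by at most one exchange. Each increment of the Doob martingale therefore has conditional range at most $2b^2/\beta$. The Azuma--Hoeffding inequality gives
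\[
\Pr\big(D_S(\psi,z)>2\eta\big)\le\exp\Big(-\frac{2\eta^2}{s(2b^2/\beta)^2}\Big)=\exp(-\omega^2s/2).
\]
The blocks are independent, so the claim follows.
\end{proof}

For fixed $\theta$, the bound in (b) exceeds every power of $n$ once $s/\log n\to\infty$. The next corollary does not mention entropy. For $r=1$, it turns any bound below $\exp(\omega^2s/2)$ into a bound of order $n/(s\epsilon^2)$, at the price of larger blocks.

\begin{corollary}\label{cor:sum}
Let each of $h_1,\dots,h_r$ satisfy the assumptions of Theorem \ref{thm:main}. Suppose that blocks of size $s$ give $\E T_\epsilon<\exp(\omega^2s/2)$ on $f+\tilde h_i$, for every $i$, every $\zeta$-perturbation $\tilde h_i$ of $h_i$, every quadratic $f$ with Hessian $\beta I$, and every starting point. Let $r\ell\theta^{-2}\le s'\le n$. Then blocks of size $s'$ give
\[
\E T_{16r\epsilon}=\cO\Big(\frac ns\,\frac{\beta\Delta}{w\epsilon^2}\Big)
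\]
on every function $f+h_1+\dots+h_r+g$ that is bounded below, where $\nabla f$ is $\beta$-Lipschitz and $g$ is as in \eqref{eq:problem}.
\end{corollary}

\begin{proof}
Fix $x$, and put $\psi_i:=h_i(x+\cdot)-h_i(x)$, $\psi:=\sum_i\psi_i$ and $\eta:=\zeta/2$. By the proof of Theorem \ref{thm:main}(b), every box $B_i$ that Lemma \ref{lem:container} gives for $\psi_i$ satisfies \eqref{eq:box} with $600\tau$. By convexity,
\[
\sigma_{B_i}(u)=r\sigma_{B_i}(u/r)\le\psi_i(u)+\frac\beta{2r}\|u\|^2+600r\tau .
\]
Every element of $\partial_{\eta/4}\psi$ is a sum of elements of the sets $\partial_{\eta/4}\psi_i$, because $\psi^*$ is the exact infimal convolution of the nonnegative functions $\psi_i^*$. The boxes $B_1+\dots+B_r$ therefore show that $\log\cN_\psi(\eta/4,600r^2\tau)\le r\ell$, with $rb$ in place of $b$.

For these parameters and block size $s'$, the entropy hypothesis of Lemma \ref{lem:direct} follows from $2\theta^2s'\ge r\ell+\log4$. The upper bound on $\eta/4$ holds because $s'\ge s$. Moreover, $\chi(x)>16r\epsilon$ implies $D\ge60\cdot600r^2\tau$. So Lemma \ref{lem:count} applies with $c=\eta/16$.
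\end{proof}

\section{Optimization problems with structured couplings}\label{sec:examples}

\subsection{Sufficient block sizes}

\begin{proposition}\label{prop:examples}
Let $\psi$ be a coupling and $0<\eta\le\tau/2$.
\begin{enumerate}
\item[(a)] If $\psi=\max_{i\le m}(\psi_i-a_i)$ with separable couplings $\psi_i$ and constants $a_i\ge0$, then $\cN_\psi(\eta,\tau)\le m^2$.
\item[(b)] If the subgradients of $\psi$ are covered by $K$ closed cubes of side $\sqrt{\beta\tau/n}$, then $\cN_\psi(\eta,\tau)\le K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\lambda$ in the unit simplex, put $\psi_\lambda:=\sum_i\lambda_i\psi_i$. Let $\Lambda$ be the part of the simplex where $\ip\lambda a\le\eta$. Its vertices are vertices of the simplex or points on distinct edges, so there are at most $m^2$ of them. The function $\Psi:=\max_{\lambda\in\Lambda}\psi_\lambda$ satisfies $\Psi\le\psi+\eta$. By the minimax theorem, $\psi^*(y)=\min_\lambda\{\psi_\lambda^*(y)+\ip\lambda a\}$. If this is at most $\eta$, then the minimizer lies in $\Lambda$, and $\Psi^*(y)\le\psi_\lambda^*(y)\le\eta$.

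(b) The cubes cover $\dom\psi^*$, which lies in the closure of the set of subgradients. Keep those that meet $\partial_\eta\psi$, and intersect them with $[-b,b]^n$. Each resulting box satisfies
\[
\sigma_B(u)\le\psi(u)+\eta+\sqrt{\beta\tau}\,\|u\|\le\psi(u)+\tfrac\beta2\|u\|^2+\tau .\qedhere
\]
\end{proof}

We combine this with Theorem \ref{thm:upper}, assuming that the resulting block size is at most $n/2$. If $h(F(x))=\max_iF_i(x)$ and $|\partial_jF_i|\le b$, then $s=\cO(\theta^{-2}\log2m)$ suffices. For any $h$ on $\R^m$, the subgradients of $\psi_x$ lie in a section of $[-b,b]^n$ of dimension at most $m$. The volumetric covering bound gives $K\le(1+70/\theta)^m$, so $s=\cO(\theta^{-2}m\log(2/\theta))$ suffices.

For Lipschitz $h$, a variance estimate removes the dependence on $m$.

\begin{proposition}\label{prop:lip}
Let Assumption \ref{ass} hold, let $h$ be $G$-Lipschitz, and let the columns of $\nabla F$ have norm at most $M$. If $s\ge16nG^2M^2/\epsilon^2$, then $\E T_\epsilon\le4n\beta\Delta/(sw\epsilon^2)$.
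\end{proposition}

\begin{proof}
Let $d$ be the full step at $x$. The variance formula for sampling without replacement gives $\E\|\nabla F(x)(d_S-pd)\|^2\le pM^2\|d\|^2$. Hence $\E\psi_x(d_S)\le\psi_x(pd)+GM\sqrt p\,\|d\|$. Also $\psi_x(pd)\le p\psi_x(d)$, so $\E D_S\ge pD-GM\sqrt p\,\|d\|$. Since $\|d\|\le\chi(x)/\beta$, this is at least $p\epsilon^2/(4\beta)$ when $\chi(x)>\epsilon$. Apply Lemma \ref{lem:count}.
\end{proof}

\subsection{Necessary block sizes}

For these classes, the lower bounds need no perturbation and hold for every rule of block selection.

\begin{proposition}\label{prop:trap}
Split the coordinates into $m\ge2$ groups of equal size. Let $Ax\in\R^m$ be the vector of group sums, and let $P:=I-\mathbf 1\mathbf 1^T/m$. Let $h$ be a norm with $\alpha\|\cdot\|_1\le h\le\|\cdot\|_1$, where $\alpha>0$, and put
\[
f(x):=\tfrac\beta2\|x\|^2-\tfrac\alpha2\ip{\mathbf 1}x,\qquad F(x):=PAx,\qquad g:=0.
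\]
Then Assumption \ref{ass} holds with $b=2$, and $\chi(0)=\alpha\sqrt n/2$. If $S$ meets at most $m/2$ groups, then the origin is the unique minimizer on $\R^S$ of $\varphi$ and of every regularized Gauss--Newton model at the origin.
\end{proposition}

\begin{proof}
The columns of $PA$ have $\ell_1$-norm at most $2$, and $\varphi$ coincides with its model for the parameter $\beta$. The minimizer of $f$ is a multiple of $\mathbf 1$, where $F$ vanishes. Hence $D=\alpha^2n/(8\beta)$ at the origin. For $u\in\R^S$, at least $m/2$ entries of $Au$ are zero. The corresponding entries of $PAu$ equal $-\ip{\mathbf 1}u/m$. So $h(PAu)\ge\frac\alpha2|\ip{\mathbf 1}u|$.
\end{proof}

Thus no monotone method that changes at most $m/2$ coordinates at a time can leave the origin. We record three cases.
\begin{itemize}
\item For the Euclidean norm, $\alpha=m^{-1/2}$ and we may take $G=M=1$. The trap holds for $s\le n/(8\chi(0)^2)$. So the block size in Proposition \ref{prop:lip} is optimal up to a constant.
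\item Let $m=rd$, let $Q$ be a Hadamard matrix of order $d$, and let $h(v)=\sum_{i\le r}\|Qv^i\|_\infty$ with $v^i\in\R^d$. Then $\alpha=d^{-1/2}$, and $h$ is a maximum of $K=(2d)^r$ linear forms. For $\epsilon=\chi(0)/2$ we have $\theta^{-2}=64d$, and the trap holds for $s\le d\log K/(2\log2d)$. So the size $\theta^{-2}\log K$ for finite maxima is optimal up to a factor $\cO(\log(1/\theta))$.
\item For $m=2$, the fixed partition into the two groups is trapped, although its blocks have size $n/2$.
\end{itemize}

Finally, we consider problem classes that are defined by the shape of their subgradients. Let $\mathcal F$ be a convex class of functions from a set $\Omega$ to $[-1,1]$. It \emph{$\gamma$-shatters} $\xi_1,\dots,\xi_n\in\Omega$ if there is $t\in\R^n$ with the following property: for each sign vector $\varsigma$, some $\phi\in\mathcal F$ satisfies $\varsigma_j(\phi(\xi_j)-t_j)\ge\gamma$ for all $j$. We call $\mathcal F$ \emph{learnable} if, for each $\gamma>0$, the $\gamma$-shattered sets have bounded size.

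Let $\mathcal P(\mathcal F)$ consist of the problems that satisfy Assumption \ref{ass} with $b=1$ and the following condition. At each $x$, there are $\xi_1,\dots,\xi_n\in\Omega$ such that all subgradients of $\psi_x$ have the form $(\phi(\xi_j))_{j\le n}$ with $\phi\in\mathcal F$.

\begin{corollary}
If $\mathcal F$ is learnable, then for each fixed $\theta$ and all large $n$, a block size $s=\cO(\log^2n)$ gives the bound of Theorem \ref{thm:upper} on $\mathcal P(\mathcal F)$. Otherwise, there is $\theta>0$ such that, for every $n\ge2$, some problem in $\mathcal P(\mathcal F)$ has a point with $\chi>\theta\sqrt n$ that is optimal on every block of size at most $n/2$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal F$ is learnable. By the covering bound of \cite{abch}, for each $\gamma>0$ there is $C$ such that the restriction of $\mathcal F$ to any $n\ge2$ points is covered by $\exp(C\log^2n)$ cubes of side $\gamma$. Take $\gamma=\theta/\sqrt{300}$ and apply Proposition \ref{prop:examples}(b).

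Otherwise, for some $\gamma\in(0,1]$, sets of every size $n$ are $\gamma$-shattered. By convexity, the restriction of $\mathcal F$ to such a set contains $t+[-\gamma,\gamma]^n$. Use Proposition \ref{prop:trap} with $m=n$ and $h=\frac\gamma2\|\cdot\|_1$. Add $\ip tx$ to the nonseparable term and subtract it from $f$. The subgradients then lie in this cube, and $\chi(0)=\gamma\sqrt n/4$.
\end{proof}

\section{Conclusion}

For convex regularizers with bounded partial derivatives, we determined when minimization over random blocks converges in a way that is stable under small perturbations. Locally, the regularizer must be close to a maximum of separable functions, and the block size must exceed the logarithm of their number, up to factors polynomial in $1/\theta$ and $\log n$. The sufficient condition also holds for nonconvex composite problems. The results are informative when $\theta$ is not too small relative to $n$, since otherwise the required block is the whole space. It remains open to close the factor $\theta^{-4}\log(n/\theta)$ between the two conditions, and to treat nonseparable constraints, whose subgradients are unbounded.

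\end{document}
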